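# The Worst-Case Exponent of Symbolic Planning with Abstract Subgoal Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with abstract subgoal options can be compiled into PDDL, but the published bound on the cost is super-exponential. We show that $m$ such options (unpartitioned) acting on $f$ factors reach at most $\binom{m+f}{f}$ sets of states from a given start set. When $f$ is proportional to $m$, the exponent of this bound is attained by masks modeled on spatially coupled erasure codes. For $f=m$ and every $\varepsilon>0$, shortest plans have at most $4^m$ steps and can need $(4-\varepsilon)^m$. With decision-tree classifiers, plan existence is decidable in time $4^m$ times a polynomial, and the base 4 is optimal under the Strong Exponential Time Hypothesis.

## Introduction

An agent in a continuous world can use a classical planner only once its skills have a discrete description. Konidaris, Kaelbling, and Lozano-Pérez (2014), henceforth KKL, showed that this description can be derived from the skills themselves. Suppose each skill is an *abstract subgoal option*: it drives the variables in its *mask* into a fixed set and leaves the others alone. Then only finitely many sets of states arise, and the problem can be written in PDDL.

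The price of the translation is less well understood. KKL group the state variables into *factors* and try every assignment of symbols to factors. For $m$ options, $f$ factors and a vocabulary $\mathcal P$, they bound the work by $O(m|\mathcal P|^f)$. When $f=m$, this expression can be $2^{\Theta(m\log m)}$ if effects are independent across factors, and $2^{\Theta(m^2)}$ otherwise. The obvious hard examples, whose masks are pairwise equal or disjoint, have at most $2^m$ abstract states.

We ask *how far this cost can be reduced, given only the numbers of options and factors*, and determine the exponent for every fixed ratio $f/m$. For $f=m$, unpartitioned options and a given start set, the results are as follows.

| Quantity | Upper bound | Worst-case lower bound |
|---|---|---|
| Reachable sets of states | $4^m$ | $(4-\varepsilon)^m$ |
| Length of a shortest plan | $4^m$ | $(4-\varepsilon)^m$ |
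| Propositions in an exact STRIPS model | $(2+o(1))m$ | $(2-\varepsilon)m$ |
| Operators, if each proposition describes one factor | $(m+1)4^m$ | $(4-\varepsilon)^m$ |
| Tests made by a deterministic black-box conversion | $(m+1)4^m$ | $(4-\varepsilon)^m$ |
| Time to decide plan existence, for decision trees | $4^m\cdot\mathrm{poly}$ | $(4-\varepsilon)^m$, assuming SETH |

The upper bounds allow dependent effects. The lower bounds use box-shaped effect sets and masks whose size depends only on $\varepsilon$. All but the black-box bound use decision trees of polynomial size.

The upper bounds follow from a short counting argument: the abstract state is determined by *how many* factors each option was the last to change. Our main contribution is a converse: *there are masks under which these counts can be chosen almost freely*. We prove it by treating the search for a plan with prescribed counts as erasure decoding.

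## Background and Setting

### Abstract Subgoal Options

The state space $S$ is a product of real intervals, one per variable. Each option $o\in O$ has an initiation set $I_o\subseteq S$, a mask $M_o$ of variables, and a nonempty effect set $E_o\subseteq S$ that constrains only $M_o$. Executing $o$ from a set $Y$ leads to

$$\mathrm{Im}(Y,o)=\mathrm{Project}(Y,o)\cap E_o,$$

where the projection frees the variables in $M_o$. A *factor* is a maximal set of variables that lie in exactly the same masks.

A *domain* also specifies a nonempty start set $Z$ and a goal $G$. A plan is a sequence of options. It is *feasible* if, before each option, the set reached from $Z$ lies inside that option's initiation set. A feasible plan is *satisficing* if its final set lies inside $G$. Like KKL, we also treat $G$ as the initiation set of a goal option with an empty mask. The goal option is not counted in $m$ or in plan lengths.

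Decision trees compare single variables with rational thresholds. We write

$$B=\binom{m+f}{f},\qquad H(\rho)=(1+\rho)\ln(1+\rho)-\rho\ln\rho .$$

The function $H$ is continuous and increasing, with $H(0)=0$ and $H(1)=\ln4$. We have $B\le e^{mH(f/m)}$, with equality up to a factor polynomial in $m+f$.

### Symbolic Models

We use set-theoretic (STRIPS) models, in which an operator has a conjunctive precondition, an add list and a delete list.

**Definition 1.** *An exact model of a domain is a set-theoretic model with a start state, whose operators are labeled by options (including the goal option), such that the label sequences of applicable operator sequences are exactly the feasible plans. It is factorwise if each proposition has an associated factor, and its truth value is determined by which option, if any, last changed that factor.*

When effects are independent, KKL's conversion uses factorwise propositions: each names the effect of an option on one factor.

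## Counting Reachable Symbols

We begin by isolating the part of a plan's history that determines where it leads.

**Definition 2.** *The pattern $w$ of a sequence of options maps each variable to the last option in the sequence whose mask contains it, or to $0$ if there is none. We say that $w(x)$ owns $x$. A pattern is full if it never takes the value $0$.*

Patterns depend only on the masks, and are constant on factors. Put $E_0=Z$, and let $E|_T$ be the set of restrictions of states in $E$ to the variables $T$.

**Lemma 1.** *A feasible plan with pattern $w$ reaches the set*
$$\prod_{o\in O\cup\{0\}}E_o|_{w^{-1}(o)} .$$

*Proof.* The empty plan reaches $E_0$. Every term of the product is nonempty, so projecting out $M_o$ removes the variables of $M_o$ from each term separately. Intersecting with $E_o$ then supplies the term $E_o|_{M_o}$. The claim follows by induction. $\square$

**Lemma 2.** *A pattern is determined by the number of factors owned by each option. Hence there are at most $B$ patterns.*

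*Proof.* Let two sequences have patterns $w$ and $w'$ with the same counts. Let $\tau(o)\ge1$ be the last position of $o$ in the first sequence. Put $\tau(o)=-1$ if $o$ is absent from it, and $\tau(0)=0$.

For each factor $x$, the owner $w(x)$ is the unique maximizer of $\tau$ among $0$ and the options that change $x$. So $\tau(w(x))\ge\tau(w'(x))$, with equality only if $w(x)=w'(x)$. Equal counts give $\sum_x\tau(w(x))=\sum_x\tau(w'(x))$, and therefore $w=w'$.

The counts, including that of $0$, are $m+1$ nonnegative integers with sum $f$. There are $B$ such vectors. $\square$

**Theorem 1.** *In a domain with $m$ options and $f$ factors:*

1. *At most $B$ sets are reachable, and a shortest satisficing plan, if one exists, has fewer than $B$ steps.*
2. *An exact factorwise model with at most $(m+1)f$ propositions and $(m+1)B$ operators can be built using at most $(m+1)B$ emptiness tests.*
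3. *There is an exact model with $\log_2B+O(\log(m+f))$ propositions.*
4. *If all sets are given as decision trees, plan existence is decidable in time $B$ times a polynomial in the input size.*

*Proof.* The pattern after an option depends only on that option and the previous pattern. By Lemma 1, the pattern also decides which options are executable. We can therefore search breadth-first over patterns, making $m+1$ subset tests at each. A subset test is one emptiness test. A shortest plan never repeats a pattern, so Lemma 2 gives part 1.

For part 2, use a proposition "$o$ owns $x$" for each factor $x$ and each $o\in O\cup\{0\}$. For each reachable pattern and each option executable there, create an operator that requires this pattern and produces the next.

For part 3, instead encode the patterns as distinct $\lfloor N/2\rfloor$-element subsets of $N$ propositions, with $N$ as small as possible. No such subset contains another, so each precondition identifies one pattern.

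For part 4, the set in Lemma 1 fails a subset test exactly when it meets the box $D$ of some rejecting leaf. Both sets are products. They meet exactly when, for each owner $o$, some nonempty accepting box of $E_o$ overlaps $D$ on every variable owned by $o$. This can be checked in polynomial time. $\square$

## Constructing Masks That Meet the Bound

Lemma 2 looks wasteful. Small masks limit how much an option can own, while large masks let the last few options erase everything before them. Nevertheless, its exponent is correct.

**Theorem 2.** *For every $\rho>0$ and $0<\gamma<1$, there are arbitrarily large $a$ for which some $a$ masks, on at most $\rho a$ variables, have at least $e^{(1-\gamma)H(\rho)a}$ full patterns.*

We will give each option a random *quota* and look for a sequence in which no option owns more than its quota, yet almost every variable is owned. The quotas barely exceed the number of variables in total, so the counts of such a sequence must be close to the quotas. If one system of masks succeeds for a constant fraction of the quota distribution, it must have many patterns.

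### Random Masks and Quotas

Fix $0<\delta<1/2$. Choose $c>0$ so small that $\theta=e^c/(1+\delta)<1$. Define $q\in(0,1)$, $\lambda$ and $C$ by

$$\frac q{1-q}=(1+\delta)\rho,\qquad \lambda=\frac{c}{(1-q)\rho},\qquad C=\frac1c\ln\frac1{1-\theta}.$$

Note that $\lambda q=(1+\delta)c$. Fix an integer $L\ge3C/\delta$. All of these stay constant as $k\to\infty$.

There are $L$ layers, each with $k$ options and $\lfloor\rho k\rfloor$ variables. An option in layer $j$ includes each variable of layers $1,\dots,j$ in its mask independently with probability $\lambda/k$, and includes no others. Independently, each option receives a geometric quota $Q_o$, with $\Pr[Q_o\ge t]=q^t$ for $t=0,1,2,\dots$. Its mean is $(1+\delta)\rho$.

### Building a Sequence Backwards

Initially all variables are *uncovered*. In each round, we select every unselected option $o$ whose mask contains at most $Q_o$ uncovered variables, and then cover the masks of the selected options. We stop when a round selects nothing.

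List the selected options by round, breaking ties in a fixed order, and execute the list *in reverse*. A variable covered before the round of $o$ is written after $o$ executes. Hence $o$ owns at most $Q_o$ variables. Every covered variable is owned by some option.

The next lemma says that only a bounded number of layers' worth of variables is left over, however many layers there are.

**Lemma 3.** *The expected number of variables that are never covered is at most $(C+o(1))\rho k$.*

*Proof.* Consider the bipartite graph joining each option to the variables in its mask. Fix an integer $h$, and explore breadth-first from a variable to distance $2h$. The numbers of new neighbors in each layer are binomial with bounded means. The expected number of vertices explored is therefore bounded, and the probability of meeting a cycle tends to zero. So the neighborhood converges in total variation to the first $2h$ generations of the following branching process:

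- A variable in layer $i$ has $\mathrm{Poisson}(\lambda)$ child options in each layer $j\ge i$.
- An option in layer $j$ has $\mathrm{Poisson}(\rho\lambda)$ child variables in each layer $i\le j$.

These numbers and the quotas are all independent.

In such a tree, call no variable *$0$-certified*. Call a variable *$(h+1)$-certified* if it has a child option $o$ with fewer than $Q_o$ children that are not $h$-certified. The mask of $o$ consists of its children and its parent. By induction, an $h$-certified variable is covered by the end of round $h$.

Let $u_i^{(h)}$ be the probability that a root in layer $i$ is not $h$-certified, and put $U_j^{(h)}=\sum_{i\le j}u_i^{(h)}$. For an option in layer $j$, the number $Y$ of children that are not $h$-certified is Poisson with mean $\rho\lambda U_j^{(h)}$. This option certifies its parent with probability

$$\Pr[Q_o\ge Y+1]=\mathbb E\,q^{Y+1}=q\,e^{-cU_j^{(h)}} .$$

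Poisson thinning and $\lambda q=(1+\delta)c$ now give

$$u_i^{(0)}=1,\qquad u_i^{(h+1)}=\exp\Big(-(1+\delta)c\sum_{j=i}^Le^{-cU_j^{(h)}}\Big).$$

This recursion is continuous and monotone, so its iterates decrease to a fixed point $(u_i)$, with partial sums $U_j$. Let $k\to\infty$ and then $h\to\infty$. The expected number of variables never covered is at most $(U_L+o(1))\rho k$, and it remains to show that $U_L\le C$.

Put $u_{L+1}=1$ and $U_0=0$. For $1\le i\le L$, the fixed-point equations give $u_{i+1}=u_i\exp\big((1+\delta)ce^{-cU_i}\big)$. Hence

$$u_{i+1}-u_i\ \ge\ (1+\delta)\,c\,u_i\,e^{-cU_i}.$$

Since $e^z-1\le ze^c$ for $0\le z\le c$, it follows that

$$e^{-cU_{i-1}}-e^{-cU_i}=e^{-cU_i}(e^{cu_i}-1)\le e^c\,c\,u_i\,e^{-cU_i}\le\theta\,(u_{i+1}-u_i).$$

Both ends telescope. Summing over $i$ gives $1-e^{-cU_L}\le\theta$, that is, $U_L\le C$. $\square$

### From Quotas to Patterns

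*Proof of Theorem 2.* Let $n=kL$ be the number of options. Call a quota vector *good* for a system of masks if at most $\delta\rho n$ variables remain uncovered and

$$\rho n\le\sum_oQ_o\le(1+2\delta)\rho n .$$

By Lemma 3 and the choice of $L$, the expected number of uncovered variables is at most $\delta\rho n/2$ for large $k$. By Markov's inequality, the first condition then holds with probability at least $1/2$. The second holds with probability tending to 1, by the law of large numbers. So for every large $k$ we can fix masks for which the quota vector is good with probability at least $1/3$.

Each good vector has probability

$$(1-q)^nq^{\sum_oQ_o}\le\big((1-q)q^\rho\big)^n\le e^{-nH(\rho)},$$

because $(1-z)z^\rho$ is maximized on $[0,1]$ at $z=\rho/(1+\rho)$. There are therefore at least $\frac13e^{nH(\rho)}$ good vectors.

Each good vector yields a pattern $w$. For large $k$ there are at least $(1-\delta)\rho n$ variables, so at least $(1-2\delta)\rho n$ are owned by options. The $n$ integers $Q_o-|w^{-1}(o)|$ are thus nonnegative and sum to at most $4\delta\rho n$. Consequently, a given pattern arises from at most

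$$\binom{n+\lfloor4\delta\rho n\rfloor}{n}\le e^{nH(4\delta\rho)}$$

good vectors. The number of patterns is at least $\frac13e^{n(H(\rho)-H(4\delta\rho))}$.

Finally, add a *reset* option whose mask contains every variable, and execute it first in each sequence. The patterns become full and remain distinct. There are now $a=n+1$ options and at most $\rho a$ variables. Choosing $\delta$ with $H(4\delta\rho)<\gamma H(\rho)/2$, and then $k$ large, proves the theorem. $\square$

The extreme ratios are easier, and complete the count.

**Corollary 1.** *Let $R(m,f)$ be the largest number of patterns of at most $m$ masks on at most $f$ variables. As $\min(m,f)\to\infty$,*
$$\ln R(m,f)=(1+o(1))\ln\min\{B,\ m!\}.$$

*Proof.* A pattern is determined by the order of the last occurrences of the options used, so $R\le e\cdot m!$. With Lemma 2, this gives the upper bound. For the lower bound, pass to a subsequence on which $f/m\to\rho\in[0,\infty]$.

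If $0<\rho<\infty$, take $\lfloor m/a\rfloor$ disjoint copies of the masks from Theorem 2, for a ratio slightly below $\rho$ and a small $\gamma$.

If $\rho=0$, give each variable $\lfloor m/f\rfloor$ options of its own. This yields at least $\lfloor m/f\rfloor^f$ patterns, while $B\le(e(m+f)/f)^f$.

If $\rho=\infty$, form groups of $g=\lfloor\min(f/m,\,m/\ln m)\rfloor$ options, with one variable for each pair within a group. A full pattern reveals the order within each group, so there are at least $(g!)^{\lfloor m/g\rfloor}$ patterns. The logarithm of this number is $(1-o(1))\,m\ln\min(f/m,m)$. This matches $B\le(e(m+f)/m)^m$ and $m!\le m^m$. $\square$

## Lower Bounds for Planning

Fix $\rho>0$ and $0<\varepsilon<1$, and write $H=H(\rho)$. Say that a domain has *size $m$* if it has at most $m$ options and at most $\rho m$ factors. For such domains, Theorem 1 holds with $e^{Hm}$ in place of $B$. We now show that none of its exponents can be lowered.

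### Blocks and Digits

Apply Theorem 2 with $\gamma=\varepsilon/4$ and $a\ge\ln2/(\gamma H)$. Call the resulting system of $a$ masks a *block*. Number its full patterns $0,\dots,r-1$, where $r\ge e^{(1-\gamma)Ha}\ge2$. The block has constant size.

We make it continuous as follows. Each variable ranges over $[1,a+1)$, and its *label* is its integer part. The $i$th option draws each variable in its mask independently and uniformly from $[i,i+1)$. All effect sets are therefore boxes. Every classifier below depends only on labels, so success with probability 1 is the same as certain success.

A block *shows digit $d$* if its labels are those of pattern $d$. Take a sequence with that pattern, keep only the last occurrence of each option, and pad by repeating the final option. This gives a word $W_d$ of length $a$. Because the pattern is full, $W_d$ makes the block show $d$ whatever its previous labels were. In every start set below, all blocks show 0.

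Put $g=\lceil1/\gamma\rceil$ and $K=g\lfloor(1-\gamma)m/(ag)\rfloor$. Then $K$ disjoint blocks leave $\Omega(m)$ options and factors to spare. Since $(1-\gamma)^3>1-\varepsilon$, for large $m$ we have

$$r^K\ \ge\ r^{K-K/g}\ \ge\ e^{(1-\varepsilon)Hm}.\tag{1}$$

If all options are always executable, these blocks already reach $r^K$ pairwise disjoint sets.

### Plan Length and Propositions

**Theorem 3.** *For all large $m$, there is a solvable domain of size $m$, with box effect sets and decision trees of size $O(m^2)$, in which every satisficing plan has at least $e^{(1-\varepsilon)Hm}$ steps. Every exact model of it has at least $(1-\varepsilon)Hm/\ln2$ propositions.*

*Proof.* We use blocks $1,\dots,K$ as a base-$r$ counter, together with one scratch block. The following *pass* increments the counter. For $j=K,K-1,\dots,1$:

1. Let $d$ be the digit of block $j$, increased by 1 modulo $r$ if blocks $1,\dots,j-1$ all show $r-1$. Execute $W_d$ on the scratch block.
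2. Let $d$ be the digit of the scratch block. Execute $W_d$ on block $j$.

A pass has $2aK$ steps, numbered from 0. The option *prescribed* at step $t$ is determined by $t$ and by the labels of blocks that the current word does not change.

To enforce the pass, add a clock with $\ell=\lceil\log_2(2aK)\rceil$ variables. Each has two labels, and two options that set them. The clock holds $t\in\{0,\dots,2^\ell-1\}$ in a cyclic Gray code, so changing one variable advances it. It starts at 0. Values $t\ge2aK$ are idle and prescribe nothing. The initiation sets are as follows.

- A block option is executable exactly when it is prescribed.
- A clock option is executable exactly when it advances the clock by one and, unless the step is idle, every variable in the prescribed option's mask carries that option's label.

If a block that must be read as a digit shows none, nothing is executable. This never happens along a feasible plan.

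At each non-idle clock value, a feasible plan executes the prescribed option some number of times before advancing the clock. Repeating the option leaves the labels unchanged, and it can be skipped only if it would change no label. So at every advance of the clock, the labels are those produced by the pass, and the pass can always be continued.

The goal is that the clock reads 0 and all $K$ counter blocks show $r-1$. This first happens after $r^K-1$ passes. Each pass takes at least two steps, so (1) gives the length bound.

The scratch block and clock need only $O(\log m)$ options and variables. Each initiation set has a tree that first reads the clock, giving $O(K)$ branches. Each branch checks the lower digits by a chain of $O(K)$ comparisons, and each exit from the chain reads at most two blocks. The trees therefore have size $O(K^2)$. The goal is a box.

Finally, a shortest solution of an exact model with $N$ propositions visits distinct states, and its labels form a satisficing plan. Hence $2^N$ exceeds the length of a shortest satisficing plan. $\square$

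### The Cost of Conversion

The next construction uses an *address variable* $z$. No option changes $z$, and the start set leaves it unconstrained. Given conditions $\varphi_1,\dots,\varphi_J$ on the block labels, let $z$ range over $[1,J+1)$, and let the goal test $\varphi_{\lfloor z\rfloor}$. A reachable set lies inside this goal exactly when all $J$ conditions hold. If each condition reads a bounded number of blocks, the goal is a decision tree of size $O(J)$.

**Theorem 4.** *For all large $m$, there is a domain of size $m$, with box effect sets and decision trees of size $O(m)$, whose exact factorwise models all have at least $e^{(1-\varepsilon)Hm}$ operators.*

*Proof.* Use $K$ blocks whose options are always executable, divided into $K/g$ groups of $g$. With an address variable, require that the blocks in each group show digits summing to 0 modulo $r$. There are $r^{K-K/g}$ accepted digit vectors, and any two differ in at least two positions.

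For each digit vector, consider the plan that writes it into the blocks. Each block has its own reset option, so every factor other than $z$ lies within one block. After such a plan, the truth value of a proposition in a factorwise model therefore depends on at most one digit. The digit vectors that satisfy a conjunctive precondition thus form a product set.

For an operator of the goal option, this product set contains only accepted vectors. A product set with more than one element contains two vectors that differ in exactly one position. So each operator covers at most one accepted vector. All accepted vectors must be covered, and (1) completes the proof. $\square$

If the goal classifier may be arbitrarily large, no restriction on the model is needed. Call a conversion *black-box* if it learns about classifiers only by testing emptiness of sets built from them by Boolean operations and projections.

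**Theorem 5.** *For all large $m$, every deterministic black-box conversion into exact models makes at least $e^{(1-\varepsilon)Hm}$ tests on some domain of size $m$ with box effect sets. Under any fixed binary encoding of models, some such domain requires a model of at least that many bits.*

*Proof.* Use $K$ blocks whose options are always executable, and let the goal accept an arbitrary set of digit vectors. The $2^{r^K}$ choices have different sets of satisficing plans, so they require different models. Fewer than $r^K$ binary answers, or fewer than $r^K$ bits, cannot distinguish them all. $\square$

### The Cost of Planning

A planner need not build a model at all, so we finish with a bound that applies to every algorithm. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) states that for each $\eta>0$ there is a $\kappa$ such that $\kappa$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\eta)v})$.

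**Theorem 6.** *Assuming SETH, no algorithm decides plan existence for all decision-tree domains of size $m$ in time $e^{(1-\varepsilon)Hm}$ times a polynomial in the input size. This holds even when all effect sets are boxes and all $m$ options are always executable.*

*Proof.* Put $\beta=\lfloor\log_2r\rfloor$. Our choice of $a$ gives $\beta\ge(1-2\gamma)Ha/\ln2$. Fix a map from the label vectors of a block to $\{0,1\}^\beta$ under which every string is the image of some digit.

Given a $\kappa$-CNF formula on $v$ variables, use $\lceil v/\beta\rceil$ blocks whose options are always executable. Every label vector then encodes a truth assignment, and every assignment is encoded by a reachable label vector. Use an address variable with one condition per clause, stating that the clause is satisfied. Each condition reads at most $\kappa$ blocks, so for fixed $\kappa$ the domain can be built in polynomial time. It has a satisficing plan exactly when the formula is satisfiable.

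The domain has size $m=a\lceil v/\beta\rceil+\lceil1/\rho\rceil$, so $e^{Hm}=O(2^{v/(1-2\gamma)})$. The assumed algorithm would solve $\kappa$-SAT in time

$$2^{v(1-\varepsilon)/(1-\varepsilon/2)}\cdot\mathrm{poly}(v).$$

The coefficient of $v$ is less than 1 and does not depend on $\kappa$, contradicting SETH. $\square$

## Related Work

KKL's construction has been extended to probabilistic symbols (Konidaris, Kaelbling, and Lozano-Pérez 2018), portable symbols (James, Rosman, and Konidaris 2019), and abstract MDPs (Rodriguez-Sanchez and Konidaris 2024; Ahmetoglu et al. 2025). These works address correctness and learning. To our knowledge, none determines the worst-case exponent in terms of options and factors. Lemma 1 restates KKL's image computation.

Bäckström and Jonsson (2017) give closely matching time bounds for propositional planning in terms of the number of variables. Kronegger, Pfandler, and Pichler (2013) study the number of actions as a parameter, and the factorial bound in Corollary 1 is folklore. Our bounds depend jointly on both parameters. The counter in Theorem 3 is a standard device. Packing Boolean variables into the states of a fixed gadget, as in Theorem 6, follows Lokshtanov, Marx, and Saurabh (2011).

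Patterns correspond to vertices of a Minkowski sum of coordinate simplices, and to acyclic orientations of a hypergraph (Postnikov 2009; Benedetti, Bergeron, and Machacek 2019). In that language, Lemma 2 is the known fact that a vertex of a Minkowski sum decomposes uniquely. The number $B$ also counts the regions of a generic tropical hyperplane arrangement (Ardila and Develin 2009), and sharp vertex bounds are known for arbitrary summands (Montúfar, Ren, and Zhang 2022). Those constructions use real coefficients, which masks do not provide.

Escobar et al. (2022) count the vertices for the sliding windows of max-pooling layers. Windows of width three and stride one, for example, give about $2.25^m$. We know of no earlier family with $f\approx m$ that approaches $4^m$.

The selection process in Theorem 2 is a peeling decoder whose checks can each resolve several erasures, as in the codes of Tanner (1981). The tree analysis is due to Luby, Mitzenmacher, and Shokrollahi (1998). Layering a code so that peeling reaches capacity is the idea of spatial coupling (Kudekar, Richardson, and Urbanke 2011), which Walzer (2021) applied to hashing. The telescoping sum in Lemma 3 is in the spirit of the potential argument of Yedla et al. (2014). What we add is to make the checks' capacities random and independent of the graph, and to convert their entropy into a count of patterns.

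## Discussion and Conclusions

When factors are proportional to options, *the number $\binom{m+f}{f}$ gives the worst-case exponent of planning with abstract subgoal options*. Dependent effects do not raise this exponent, although they can enlarge KKL's vocabulary exponentially. Overlap between masks does raise it. With pairwise equal or disjoint masks, a pattern is determined by its set of owners, so there are at most $2^m$. Overlap raises this to $4^{m-o(m)}$ at $f=m$. Under SETH, breadth-first search over patterns already has the best possible exponent.

Three questions remain. We have not determined the lower-order term in the exponent. Theorem 4 concerns factorwise models, and auxiliary propositions can evade its example. Finally, our long plans use disjunctive initiation sets, and we do not know the exponent when every initiation set is a single box.
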